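# Zero-Error DNA Storage: The Cost of Shuffling Under Worst-Case Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A DNA storage system holds $M$ unordered molecules of length $L\approx\beta\log M$. Under random substitution noise, the missing order is known to cost $1/\beta$ bits per symbol, which is the length of an index. We ask what it costs when the decoder may never err. For every read channel that is memoryless or acts through a sliding window, and with at most a fraction $q$ of the molecules lost, we show that the zero-error storage capacity is $(1-q)(C_0-1/\beta)^+$. Here $C_0$ is the zero-error capacity of the read channel, which need not be known. Indexing is therefore optimal. The converse rests on a structure theorem for multisets of vertices of an arbitrary graph. For binary molecules and an adversary who flips a fraction $p<1/4$ of the surviving bits, we obtain bounds rather than the capacity. In that model we show that $1/\beta$ can be subtracted from the Alrabiah–Guruswami upper bound, and hence from both MRRW bounds.

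## 1 Introduction

Data stored in DNA is spread over many short molecules, which share a tube and are read in no particular order. Shomorony and Heckel [1] modeled this by the noisy shuffling-sampling channel. Its input is $M$ strings of length $L=\beta\log M$. Some strings are lost, the others are corrupted, and the results are shuffled. For loss probability $q$ and a binary symmetric channel with crossover probability $p$, they proved that in a range of $(p,\beta)$ the capacity is

$$(1-q)\,\big(1-h(p)-1/\beta\big), \tag{1}$$

where $h$ is the binary entropy function. The term $1/\beta$ is what one pays for writing an index on each molecule.

Formula (1) concerns vanishing error probability. In this paper we require correct decoding of *every* possible output, in the sense of Shannon [5]. An index still costs $1/\beta$, but it is less clear that this price must be paid. Optimal zero-error codes can exploit long blocks in ways that are poorly understood, and such a code might protect against shuffling and noise with the same redundancy. There is also no general formula for zero-error capacity from which a converse could start.

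### 1.1 Contributions

**Capacity in the case of zero error.** Suppose that at most a fraction $q<1$ of the molecules is lost. We show in Theorem 1 that the zero-error storage capacity is

$$C_{\rm ze}=(1-q)\,(C_0-1/\beta)^+ . \tag{2}$$

This holds for all *hereditary* read channels, a class defined in Section 2 that contains every discrete memoryless channel and every sliding-window channel. The converse follows from Theorem 2, a finite-length inequality for symmetric powers of arbitrary graphs.

**Bounds in the case of adversarial substitutions.** The binary symmetric channel has $C_0=0$, so its natural worst-case version limits the fraction of flipped bits to $p$. For $0<p<1/4$ we show in Theorem 3 that

$$(1-q)\big(1-h(2p)-1/\beta\big)^+\le C_{\rm adv}\le(1-q)\big(R_{\rm PG}(2p)-1/\beta\big)^+ . \tag{3}$$

Here $R_{\rm PG}$ is the rate bound for ordinary binary codes due to Alrabiah and Guruswami [13]. It lies strictly below both bounds of McEliece, Rodemich, Rumsey and Welch (MRRW) [12]. The lower bound in (3) is a routine Gilbert–Varshamov argument. Our contribution is the term $-1/\beta$ in the upper bound.

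### 1.2 Related literature

For vanishing error, Weinberger and Merhav [4] enlarged the range in which (1) was known. Liu and Raviv [3] recently determined the capacity of the binary symmetric shuffling channel for all $(p,\beta)$. The monograph [2] states the corresponding conjecture for general memoryless channels. These results involve the Shannon capacity of the read channel, which can be much larger than $C_0$, so they do not imply (2).

Worst-case errors in unordered strings have been studied in coding theory. Lenz et al. [8] give Gilbert–Varshamov and sphere-packing bounds. Sima, Raviv and Bruck [9] determine the order of the redundancy for few substitutions. Song, Cai and Immink [10] bound codes in the matching distance used in Section 4, and Boruchovsky, Bar-Lev and Yaakobi [11] also describe correctability through matchings. We know of no earlier result that subtracts the indexing cost from an MRRW-type bound. Ordinary binary codes have been studied further in [14, 15], and we make no comparison with those bounds.

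The closest graph-theoretic work is by Terpai [7]. Following a definition of Frenkel, he shows that the $M$th symmetric power of a *fixed* graph $G$ has independence number $M^{\alpha(G)-1+o(1)}$. In our positive-rate regime the graph grows with $M$ and has far more than $M$ vertices.

We take from [1, Lemma 3] the idea of playing clustered molecules against well-separated ones. Other borrowed tools are credited where they are used.

## 2 Problem setting and channel models

Logarithms are in base 2, and $x^+=\max\{x,0\}$. A *pool* is a multiset of molecules. Copies of one molecule are treated as distinct members, and all sizes count multiplicity. A code $\mathcal C$ is a set of pools of $M$ molecules from $\Sigma^L$, where $\Sigma$ is a finite alphabet. Its rate is $\log|\mathcal C|/(ML)$. We fix $\beta>0$ and $q\in[0,1)$, and put

$$L=\lceil\beta\log M\rceil,\qquad K=M-\lfloor qM\rfloor .$$

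A *read channel* assigns to each string a nonempty set of possible reads. The storage channel acts as follows.

1. Molecule $i$ is drawn $N_i$ times. At most $\lfloor qM\rfloor$ of the $N_i$ are zero. The others take arbitrary values in a fixed nonempty set of positive integers.
2. Each drawn copy is replaced by any one of its possible reads.
3. The decoder receives the multiset of reads.

A code is *zero-error* if no output can arise from two different codewords. The capacity $C_{\rm ze}$ is the supremum of the rates attained by zero-error codes for all large $M$. For $q=0$ and memoryless reads, this is the model of [1] with error probability exactly zero, under any sampling distribution that never misses a molecule. A limit on losses is necessary, since otherwise every codeword could produce the empty output.

Strings $x,y\in\Sigma^L$ are *confusable*, written $x\sim y$, if they have a common possible read. In particular $x\sim x$. Let $G_L$ be the resulting graph.

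For any graph $G$ we likewise call equal or adjacent vertices confusable. We write $\alpha(G)$ for the independence number and $G^k$ for the strong power, in which two $k$-tuples are confusable if they are confusable in every position. The Shannon capacity of $G$ is $\Theta(G)=\sup_k\alpha(G^k)^{1/k}$.

We call the read channel **hereditary** if

$$xx'\sim yy'\ \text{ with }|x|=|y|\quad\Longrightarrow\quad x\sim y\ \text{ and }\ x'\sim y' .$$

Memoryless channels are hereditary. So are sliding-window channels, which pass each window $(x_i,\dots,x_{i+w-1})$ through a memoryless channel, as in simple models of nanopore sequencing.

For a hereditary channel, $\alpha(G_{L+L'})\ge\alpha(G_L)\alpha(G_{L'})$ and $\alpha(G_{kL})\ge\alpha(G_L^k)$. Fekete's lemma then gives

$$C_0:=\lim_{L\to\infty}\frac{\log\alpha(G_L)}{L}=\sup_L\frac{\log\alpha(G_L)}{L},\qquad \Theta(G_L)\le2^{LC_0}. \tag{4}$$

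For a memoryless channel, $C_0=\log\Theta(G_1)$.

## 3 Zero-error capacity of the noisy shuffling-sampling channel

**Theorem 1.** *For every hereditary read channel, every $\beta>0$ and every $q\in[0,1)$,*

$$C_{\rm ze}=(1-q)\,(C_0-1/\beta)^+ .$$

This rate is achieved by indexing. Assume $C_0>1/\beta$ and let $a=\lfloor\alpha(G_L)/M\rfloor$. Identify part of a maximum independent set of $G_L$ with $[M]\times[a]$. We store a word $c\in[a]^M$ as the molecules $(1,c_1),\dots,(M,c_M)$. Each read determines its molecule, so the decoder learns at least $K$ coordinates of $c$.

A given word agrees in at least $K$ positions with at most $2^Ma^{M-K}$ words. A greedy choice therefore yields a zero-error code of size at least $a^K2^{-M}$. By (4), its rate tends to $(1-q)(C_0-1/\beta)$.

### 3.1 Motivation for converse

Take $q=0$ and a memoryless channel. Two upper bounds are easy. Revealing the order to the decoder gives $C_{\rm ze}\le C_0$. Alternatively, we can partition $G_L$ into cliques, replace each molecule by its clique, and count histograms as in [1]. This gives $C_{\rm ze}\le(\log\alpha^*-1/\beta)^+$, where $\alpha^*$ is the fractional clique cover number of $G_1$.

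The second bound is tight for perfect graphs, which include all graphs on at most four letters. Theorem 1 therefore has its content for larger alphabets and for channels with memory. For the pentagon, $\alpha^*=5/2$ and $C_0=\frac12\log5$ [6]. At $\beta=10$ the better of the two easy bounds is $1.161$, which shows no cost for shuffling at all. Theorem 1 gives $1.061$.

To do better, we would like to replace each codeword by its $M!$ orderings and obtain an ordinary zero-error code with $\log M!$ more bits. This works if the molecules within each codeword are pairwise non-confusable, but nothing forces them to be. For the pentagon, a molecule in a uniformly random pool is confusable with $(M-1)(3/5)^L$ others on average. This number grows as a power of $M$ once $1/\beta>\log(5/3)$, well before the capacity reaches zero. We must show that such internal confusability cannot be used to store more data.

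### 3.2 Converse

Let $G$ be any graph on a finite set $V$. Two pools of equal size are **matchable** if some bijection between their members pairs only confusable molecules. Let $\alpha_M(G)$ be the largest number of pairwise non-matchable pools of size $M$. This is the independence number of the symmetric power in [7]. A pool is *independent* if no two of its members are confusable. In particular, it has no repeated molecule.

Throughout, $\ell$ is any integer satisfying

$$\ell\ge1024,\qquad 2^\ell>\max\{|V|,M\}. \tag{5}$$

We do not optimize the powers of $\ell$. The main step is the following lemma, proved in Appendix A.

**Lemma 1.** *Every pool $A$ of $M$ vertices of $G$ can be split into a sparse part $A_s$ and a dense part $A_d$, and given a label $\lambda(A)$ from a fixed set of at most $2^M$ labels, so that:*

*(a) $A_s$ can be partitioned into at most $\ell^{13}$ independent pools;*

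*(b) if $\lambda(A)=\lambda(A')$, then $A_d$ and $A'_d$ have equal size and are matchable.*

The lemma lets us count orderings after all.

**Theorem 2.** *For every finite graph $G$, every $M\ge1$ and every $\ell$ satisfying (5),*

$$\left(\frac{\alpha(G)}M\right)^M\le\alpha_M(G)\le\left(\ell^{14}\max\Big\{1,\frac{\Theta(G)}M\Big\}\right)^M .$$

*Proof.* Distinct pools supported on one maximum independent set are non-matchable. There are at least $\alpha(G)^M/M!$ of them, which proves the lower bound.

For the upper bound, take a family of pairwise non-matchable pools, and consider the $J$ of them that have a given label. By (b), their sparse parts have a common size $k$. These sparse parts are pairwise non-matchable, since a matching between two of them would extend by (b) to the whole pools. If $k=0$, then $J\le1$.

Suppose $k\ge1$. Partition each sparse part as in (a), into classes of sizes $k_1,k_2,\dots$. List the classes one after another, and permute the members within each class in all possible ways. The multinomial coefficient $k!/\prod_jk_j!$ is at most $\ell^{13k}$, so this produces at least $k!\,\ell^{-13k}$ tuples.

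Two tuples from the same sparse part hold different members of one class in some position, so they are non-confusable. Two tuples from different sparse parts are non-confusable because those parts are non-matchable. Hence

$$J\,k!\,\ell^{-13k}\le\alpha(G^k)\le\Theta(G)^k .$$

Since $M^k/k!\le e^M$, we obtain $J\le e^M\ell^{13M}\max\{1,\Theta(G)/M\}^M$. Summing over at most $2^M$ labels and using $2e\le\ell$ finishes the proof. ∎

To prove the converse of Theorem 1, keep any $K$ molecules from each codeword of a zero-error code. The resulting pools are pairwise non-matchable. Otherwise the channel could lose all other molecules, draw each kept molecule equally often, and give each matched pair a common read.

Thus $|\mathcal C|\le\alpha_K(G_L)$. We apply Theorem 2 with $\ell=O(L)$, and use (4) and $\log K=\log M-O(1)$. This gives

$$\log|\mathcal C|\le K\,(LC_0-\log M)^++O(M\log L).$$

Dividing by $ML$ proves Theorem 1. ∎

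### 3.3 Intuition for Lemma 1

Suppose first that $A$ is a large clique. A small random sample of $A$ estimates, for every $v\in V$ at once, the fraction of $A$ that is confusable with $v$. If the same sample is also representative of another clique $A'$ of equal size, then each member of either clique is confusable with most members of the other. Hall's theorem gives a perfect matching, so the sample can serve as a label.

A pool with many confusable pairs need not contain large cliques. It does contain a balanced bipartite expander, and the expansion leaves enough slack in Hall's condition to absorb the sampling error. We remove such expanders until none remains.

It matters that (b) holds for *every* pair of pools with the same label. Independence numbers are not multiplicative, so knowing only that dense parts store little by themselves would not stop them from helping the sparse parts.

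## 4 The shuffling-sampling channel with adversarial substitutions

Now let $\Sigma=\{0,1\}$. An adversary keeps any $K$ of the molecules, flips at most $pKL$ of their bits in total, and shuffles them. The flips may be distributed among the molecules arbitrarily. Let $C_{\rm adv}$ be the zero-error capacity of this channel.

### 4.1 Bounds on the capacity

The bound of [13] uses an auxiliary channel with quantum outputs, purely as a proof device. For finite-dimensional density matrices $\sigma_0,\sigma_1$, define

$$p_e=\operatorname{Tr}\big[\sigma_0(\sigma_0+\sigma_1)^{-1/2}\sigma_1(\sigma_0+\sigma_1)^{-1/2}\big],\qquad \chi=H\Big(\frac{\sigma_0+\sigma_1}2\Big)-\frac{H(\sigma_0)+H(\sigma_1)}2 .$$

Here $H$ is the von Neumann entropy, and inverses are taken on the support. Put

$$R_{\rm PG}(\delta)=\inf\{\chi:\ p_e<\delta\}.$$

By [13, Theorems 1–3], for $0<\delta<1/2$ this function bounds the rate of binary codes of relative distance $\delta$, and it is strictly below both MRRW bounds.

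**Theorem 3.** *For $0<p<1/4$, $\beta>0$ and $q\in[0,1)$,*

$$(1-q)\big(1-h(2p)-1/\beta\big)^+\le C_{\rm adv}\le(1-q)\big(R_{\rm PG}(2p)-1/\beta\big)^+ .$$

In particular, $C_{\rm adv}\le(1-q)\big(h(\tfrac12-\sqrt{2p(1-2p)})-1/\beta\big)^+$.

Define the *matching distance* between two pools of equal size as the least total Hamming distance over all bijections between them. Two codewords have a common output exactly when they contain sub-pools of size $K$ within matching distance $2\lfloor pKL\rfloor$.

For the lower bound we may assume $\beta>1$. The number of pools of size $j\le M$ then lies between $2^{Lj}/j!$ and $2^{(L+1)j}/j!$. A given codeword therefore has a common output with at most

$$2^M\cdot2^{KLh(2p)}\cdot\frac{2^{(L+1)(M-K)}}{(M-K)!}$$

pools. The three factors count the kept molecules, the flips, and the remaining molecules of the other pool. Since $M!/(M-K)!\le M^K$, a greedy choice gives a code of size at least $4^{-M}\big(2^{L(1-h(2p))}/M\big)^K$. This proves the lower bound.

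### 4.2 Converse

The reduction of Section 3.2 does not apply directly, because two orderings of one pool can be close in Hamming distance. We show instead that the auxiliary channel reveals almost all the information in both the pool and its ordering.

Fix $\sigma_0,\sigma_1$ and $\delta$ with $p_e<\delta<2p$. Replacing $\sigma_b$ by $\frac12\sigma_b\oplus\frac12\sigma_{1-b}$ changes neither $p_e$ nor $\chi$. We may thus assume that a unitary exchanges the two states. The Holevo information of one letter is then concave and symmetric in the prior, so it is at most $\chi$ for every prior. For $x\in\{0,1\}^n$, write $\sigma_x=\sigma_{x_1}\otimes\dots\otimes\sigma_{x_n}$.

The following entropic form of the criterion in [13] is proved in Appendix B.

**Lemma 2.** *Let $n\ge2$ and $\mathcal X\subseteq\{0,1\}^n$. Let $g$ be a function on $\mathcal X$ such that $d_H(x,x')>\delta n$ whenever $g(x)\ne g(x')$. If $W$ has any distribution on $\mathcal X$ and the system $\mathsf B$ is in state $\sigma_W$, then*

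$$H(g(W)\mid\mathsf B)\le c\sqrt n\log n,$$

*where $c$ depends only on $\sigma_0,\sigma_1$ and $\delta$.*

Keep $K$ molecules from each codeword of a zero-error code. For large $M$, the resulting pools have pairwise matching distance greater than $\delta KL$. Apply Lemma 1 to them, with $\ell=O(L)$ and with $x\sim y$ meaning $d_H(x,y)\le\delta L$.

Consider the $J$ pools with a given label, and let $k$ be the size of their sparse parts. Any two of their dense parts are within matching distance $\delta(K-k)L$. Their sparse parts therefore have pairwise matching distance greater than $\delta kL$. As before, $J\le1$ if $k=0$, so assume $k\ge1$.

Choose one of the $J$ sparse parts uniformly, and call its index $U$. Concatenate its members in a uniformly random order $\pi$. Send the resulting $kL$ bits through the auxiliary channel, obtaining $\mathsf B=(\mathsf B_1,\dots,\mathsf B_k)$ with one system per molecule. Then

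$$\log J+\log k!=I(U,\pi;\mathsf B)+H(U\mid\mathsf B)+H(\pi\mid U,\mathsf B). \tag{6}$$

The first term is at most $kL\chi$, by subadditivity of entropy. Words with different values of $U$ are more than $\delta kL$ apart, so Lemma 2 bounds the second term by $c\sqrt{kL}\log(kL)$.

The third term is at most $\sum_iH(\pi(i)\mid U,\mathsf B_i)$, by strong subadditivity. Naming the independent class that contains member $\pi(i)$ takes at most $13\log\ell$ bits. The members of that class are more than $\delta L$ apart, so Lemma 2 applies to them with $g$ the identity. Each summand is thus at most $13\log\ell+c\sqrt L\log L=o(L)$.

Substituting these bounds and $k!\ge M^ke^{-M}$ into (6) gives, uniformly over the labels,

$$\log J\le k(L\chi-\log M)+o(ML)\le K(L\chi-\log M)^++o(ML).$$

There are at most $2^K$ labels, so $C_{\rm adv}\le(1-q)(\chi-1/\beta)^+$. Taking the infimum over $\sigma_0,\sigma_1$ proves Theorem 3. ∎

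## 5 Discussion

For hereditary read channels, zero-error DNA storage separates into an inner zero-error code, an index and an outer erasure code. Coding jointly across molecules gains no rate. In particular, every bound on the Shannon capacity of a graph transfers to the shuffled setting.

### 5.1 General read channels

Theorem 2 makes no assumption on the graph. It therefore also covers read channels that allow a fixed fraction of insertions, deletions and substitutions in each molecule. For any read channel, the arguments of Section 3 give

$$(1-q)\Big(\liminf_{L}\tfrac1L\log\alpha(G_L)-\tfrac1\beta\Big)^+\le C_{\rm ze}\le(1-q)\Big(\limsup_{L}\tfrac1L\log\Theta(G_L)-\tfrac1\beta\Big)^+ .$$

Heredity was used only to make the two limits equal. We do not know whether they agree for bounded edit errors.

### 5.2 Outlook

Let $R_2(\delta)$ be the optimal rate of binary codes of relative distance $\delta$. Theorem 3 raises the question of whether $C_{\rm adv}=(1-q)(R_2(2p)-1/\beta)^+$. We have proved neither inequality. Another open question is whether the factor $\ell^{14}$ in Theorem 2 can be replaced by an absolute constant.

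## Appendix A. Proof of Lemma 1

Set $\epsilon=\ell^{-2}$. For a pool $S$, let $\Gamma(S)\subseteq V$ be the set of molecules confusable with some member of $S$. For a pool $Y$ and $U\subseteq V$, let $|Y\cap U|$ count the members of $Y$ that lie in $U$.

A **block** is a pair $(X,Y)$ of disjoint sub-pools of equal size $m\ge1$ with the following property. Every nonempty $S\subseteq X$ with $|S|\le(m+1)/2$ has a nonempty subset $S_0$ such that

$$|Y\cap\Gamma(S_0)|\ge\max\big\{(1+8\epsilon)|S|,\ \ell^8|S_0|\big\}, \tag{7}$$

and the same holds with $X$ and $Y$ exchanged. Taking $|S|=1$ shows that $m\ge\ell^8$.

We prove two statements about pools of size at most $M$.

**(A1)** If a pool is nonempty and each member is confusable with at least $\ell^{13}$ other members, then the pool contains a block.

**(A2)** Each block with sides of size $m$ can be given a self-delimiting label of at most $m$ bits, such that $X\cup Y$ and $X'\cup Y'$ are matchable whenever $(X,Y)$ and $(X',Y')$ have the same label.

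These imply the lemma. Remove blocks from $A$ until none remains. Let $A_d$ be their union, let $A_s$ be the rest, and let $\lambda(A)$ be the concatenation of their labels. This string has length at most $M/2$, so there are at most $2^M$ labels. Property (b) follows from (A2), block by block.

By (A1), every nonempty sub-pool of $A_s$ has a member confusable with fewer than $\ell^{13}$ others in that sub-pool. Greedy coloring then gives (a).

Both proofs use the following Chernoff bound. If $Z$ is a sum of independent Bernoulli variables with mean $\mu$, and $s\ge1$, then

$$\Pr\big(|Z-\mu|>\epsilon\mu+4\ell^3s\big)\le2e^{-4\ell s}\le2\cdot2^{-4\ell s}. \tag{8}$$

It follows from Markov's inequality and $\mathbb E\,e^{\pm\epsilon(Z-\mu)}\le e^{\epsilon^2\mu}$.

### A.1 Proof of (A1)

We work in the graph whose vertices are the members of the pool, with edges between distinct confusable members. Put $\Delta=\ell^{11}$ and $r=\ell\Delta+1$.

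**Bounding the degrees.** This step follows Pyber [16]. A maximum cut gives a bipartite subgraph of minimum degree at least $\ell^{13}/2\ge r$. Call its sides $P_0$ and $Q_0$, with $|P_0|\ge|Q_0|$.

We successively remove perfect matchings between nonempty sets $P_i\subseteq P_{i-1}$ and $Q_i\subseteq Q_{i-1}$, for $i=1,\dots,r$. We maintain that after $i$ removals, each vertex of $P_i$ has at least $r-i$ remaining neighbors, all in $Q_i$, and $|Q_i|\le|P_i|$.

For $i<r$, let $P_{i+1}$ be a minimal nonempty subset of $P_i$ whose remaining neighborhood $Q_{i+1}$ satisfies $|Q_{i+1}|\le|P_{i+1}|$. Minimality and positivity of the degrees imply both $|Q_{i+1}|=|P_{i+1}|$ and Hall's condition. This supplies the next matching.

Since $1\le|P_r|\le|P_1|<2^\ell$, some $j\in\{0,\dots,\ell-1\}$ satisfies $|P_{1+(j+1)\Delta}|\ge\frac12|P_{1+j\Delta}|$. Take the union of the matchings numbered $1+j\Delta,\dots,(j+1)\Delta$. This graph has $n_0=2|P_{1+j\Delta}|$ vertices, at least $\Delta n_0/4$ edges, and maximum degree at most $\Delta$.

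**Finding an expander.** As in [17], choose a nonempty induced subgraph $F$ of this graph that maximizes

$$\kappa=e(F)/|F|^{1+1/\ell},$$

where $e(F)$ counts edges and $f=|F|$ counts vertices. Since $n_0^{1/\ell}\le2$, we have $\kappa\ge\Delta/8$.

By maximality, every degree in $F$ is at least $\kappa\big(f^{1+1/\ell}-(f-1)^{1+1/\ell}\big)\ge\Delta/8$. Similarly, if $U$ has $t$ vertices with $1\le t\le f/2$, then the number of edges leaving $U$ is at least

$$\kappa\big(f^{1+1/\ell}-t^{1+1/\ell}-(f-t)^{1+1/\ell}\big)\ge\kappa t\big(f^{1/\ell}-t^{1/\ell}\big)\ge\kappa t\big(2^{1/\ell}-1\big)\ge\frac{\Delta t}{16\ell}.$$

Let $m=\lfloor e(F)/\Delta\rfloor$ and $\Delta'=e(F)/m$. As $e(F)\ge(\Delta/8)^2$, we have $m\ge100$ and $\Delta\le\Delta'\le2\Delta$. Give each vertex the weight

$$w(v)=\deg_F(v)/\Delta'\in[1/16,\,1].$$

Each side of the bipartite graph $F$ has total weight $m$, and every vertex set $U$ satisfies

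$$\frac{e(U,U^c)}{\Delta'}\ge\frac{\min\{w(U),w(U^c)\}}{32\ell}. \tag{9}$$

**Balancing the sides.** We even out the degrees by random vertex deletion, an idea also used in [18]. Keep each vertex $v$ of $F$ independently with probability $w(v)$. Let $X$ and $Y$ be the kept vertices on the two sides.

For a nonempty set $S_0$ contained in one side, let $\Gamma_F(S_0)$ be its neighborhood in $F$. Let $Z(S_0)$ consist of the vertices $v$ on the same side as $S_0$ that have at most $\epsilon\deg_F(v)$ neighbors in $F$ outside $\Gamma_F(S_0)$. We require that

$$\big|\,|(X\cup Y)\cap U|-w(U)\,\big|\le\epsilon w(U)+4\ell^3|S_0| \tag{10}$$

for every such $S_0$ and both $U\in\{\Gamma_F(S_0),Z(S_0)\}$. There are at most $2^{\ell s}$ sets $S_0$ of size $s$. By (8), the requirement fails with probability at most $4\sum_{s\ge1}2^{-3\ell s}\le8\cdot2^{-3\ell}$.

If a sum of independent Bernoulli variables has an integer mean, then that mean is a most likely value [20]. Each of $|X|$ and $|Y|$ has mean $m$ and at most $M$ possible values, and the two are independent. Hence

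$$\Pr(|X|=|Y|=m)\ge M^{-2}>2^{-2\ell}>8\cdot2^{-3\ell}.$$

We can therefore fix $X$ and $Y$ of size $m$ for which (10) holds.

**Verifying the block property.** Let $S\subseteq X$ with $1\le|S|\le(m+1)/2$. We build $S_0$ greedily, in the manner of [19]. Start from the empty set. While some $v\in S$ has more than $\epsilon\deg_F(v)$ neighbors in $F$ outside $\Gamma_F(S_0)$, add it to $S_0$. At the end, $S_0$ is nonempty and $S\subseteq Z(S_0)$.

Write $s=|S_0|$, $u=w(\Gamma_F(S_0))$ and $z=w(Z(S_0))$. Each addition increased $u$ by at least $\epsilon\Delta/128\ge8\ell^8$. Thus $u\ge8\ell^8s$, and in particular $4\ell^3s\le\epsilon u$. Now (10) gives

$$|Y\cap\Gamma(S_0)|\ge(1-2\epsilon)u\ge\ell^8s,\qquad |S|\le(1+\epsilon)z+\epsilon u. \tag{11}$$

If $u\ge(1+11\epsilon)|S|$, then (7) follows, because $(1-2\epsilon)(1+11\epsilon)\ge1+8\epsilon$.

Suppose instead that $u<(1+11\epsilon)|S|$. Then $u\le0.6m$, and (11) gives $z\ge(1-13\epsilon)u$. The number of edges between $Z(S_0)$ and $\Gamma_F(S_0)$ is at least $(1-\epsilon)z\Delta'$ and at most $u\Delta'$. Hence $z\le0.7m$.

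It follows that $U=Z(S_0)\cup\Gamma_F(S_0)$ and its complement both have weight at least $u$. On the other hand,

$$\frac{e(U,U^c)}{\Delta'}\le z+u-2(1-\epsilon)z\le15\epsilon u<\frac u{32\ell},$$

since $\ell>480$. This contradicts (9), so (7) holds. The argument for subsets of $Y$ is identical. ∎

### A.2 Proof of (A2)

Let $(X,Y)$ be a block with sides of size $m$. Form $T_Y$ by keeping each member of $Y$ independently with probability $\epsilon$. We require that $|T_Y|\le2\epsilon m$, and that every nonempty $S_0\subseteq V$ satisfies

$$\Big|\,\epsilon^{-1}|T_Y\cap\Gamma(S_0)|-|Y\cap\Gamma(S_0)|\,\Big|\le\epsilon\,|Y\cap\Gamma(S_0)|+4\ell^5|S_0| . \tag{12}$$

The first requirement fails with probability at most $1/2$, by Markov's inequality. The second fails with probability at most $4\cdot2^{-3\ell}$, by (8) and a union bound. So a suitable $T_Y$ exists. Inequality (12) also holds when $S_0$ has repeated members, since repetition only increases its right side. Choose $T_X$ in the same way.

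The label lists $m$, $|T_X|$, $|T_Y|$ and the molecules of $T_X$ and $T_Y$, using $\ell$ bits for each item. It is self-delimiting. Its length is at most $(3+4\epsilon m)\ell\le m$, because $m\ge\ell^8$.

Let $(X',Y')$ be a block with the same label. Take $S\subseteq X$ and $S_0$ as in (7), and put $y=|Y\cap\Gamma(S_0)|$ and $y'=|Y'\cap\Gamma(S_0)|$. Since $y\ge\ell^8|S_0|$, the last term of (12) is at most $\epsilon y$. Applying (12) to both $Y$ and $Y'$ gives $(1+\epsilon)y'\ge(1-3\epsilon)y$. Therefore

$$|Y'\cap\Gamma(S)|\ge y'\ge(1-4\epsilon)(1+8\epsilon)|S|\ge|S|. \tag{13}$$

Starting from the block property of $(X',Y')$, the same reasoning gives

$$|X\cap\Gamma(S')|\ge|S'|\qquad\text{for all }S'\subseteq Y'\text{ with }|S'|\le(m+1)/2. \tag{14}$$

Suppose that $X$ and $Y'$ are not matchable. By Hall's theorem, there are nonempty $S\subseteq X$ and $S'\subseteq Y'$ with $|S|+|S'|=m+1$ and no confusable pair between them. One of these sets has size at most $(m+1)/2$, which contradicts (13) or (14).

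Thus $X$ is matchable with $Y'$. By symmetry, $X'$ is matchable with $Y$. The two matchings together prove (A2). ∎

## Appendix B. Proof of Lemma 2

**A measurement that succeeds on every word.** We first repeat the argument of [13] for an arbitrary prior $P$ on $\mathcal X$. Let $\rho=\sum_xP(x)\sigma_x$. The pretty good measurement has elements $\rho^{-1/2}P(x)\sigma_x\rho^{-1/2}$, completed arbitrarily outside the support of $\rho$. Call its outcome $\hat W$.

Define $Q(\omega,\rho)=\operatorname{Tr}[\omega\rho^{-1/2}\omega\rho^{-1/2}]$ for $0\le\omega\le\rho$. This is the trace functional of the sandwiched Rényi divergence of order 2. It is jointly convex, and it does not increase under partial trace [21].

Fix a coordinate $i$. Put $a_b=\Pr(W_i=b)$ and $\omega_b=\sum_{x:x_i=b}P(x)\sigma_x$. Then

$$\Pr(\hat W_i=W_i)=\sum_bQ(\omega_b,\rho)\ge\sum_bQ(a_b\sigma_b,\ a_0\sigma_0+a_1\sigma_1)\ge1-p_e .$$

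For the last step, note that the second sum is convex and symmetric in $(a_0,a_1)$. It is therefore smallest at $a_0=a_1=1/2$, where it equals $1-p_e$.

Hence $\mathbb E\,d_H(W,\hat W)\le p_en$. By Markov's inequality, $g(\hat W)=g(W)$ with probability at least $\eta:=1-p_e/\delta>0$. This holds for every prior. The minimax theorem therefore gives a single measurement $\{T_j\}$, indexed by the values of $g$, such that

$$\operatorname{Tr}[\sigma_xT_{g(x)}]\ge\eta\qquad\text{for all }x\in\mathcal X .$$

**Smoothing the measurement.** We smooth the decoding operators, as is done in [22, 23]. Let $d$ be the dimension of $\sigma_0$, and define

$$\Psi(T)=\Big(1-\frac1n\Big)T+\frac{\operatorname{Tr}T}{nd}\,I,\qquad \tilde T_j=\Psi^{\otimes n}(T_j).$$

The $\tilde T_j$ are positive definite and sum to $I$. Moreover, $\tilde T_j\ge(1-1/n)^nT_j\ge T_j/4$.

Fix $x\in\mathcal X$, and put $j=g(x)$ and $O=\log\tilde T_j$. For a site $i$, let $R\ge0$ be the result of applying $\Psi$ to $T_j$ at all other sites, and let $R_i=(\operatorname{Tr}_iR)\otimes I_i$. Averaging the conjugates of $R$ by the $d^2$ Weyl unitaries at site $i$ gives $R_i/d$, so $R\le dR_i$. Consequently,

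$$R_i/(nd)\le\tilde T_j\le dR_i .$$

The logarithm is operator monotone, so

$$\|O-\log R_i\|\le\log(nd). \tag{15}$$

Note that $\log R_i$ acts trivially on site $i$.

**Concentration.** The next variance bound is a form of the Poincaré inequality for product states in [24]. Define $E_i(T)=\operatorname{Tr}_i[\sigma_{x_i}T]\otimes I_i$, where $\sigma_{x_i}$ acts on site $i$. These maps commute, contract the operator norm and preserve expectations in the state $\sigma_x$. Put

$$D_i=E_{i+1}\cdots E_n\,(O-E_iO).$$

Then $\sum_iD_i=O-\operatorname{Tr}[\sigma_xO]\,I$, and (15) gives $\|D_i\|\le2\log(nd)$. For $i<i'$, the operator $D_i$ acts trivially on site $i'$, while $E_{i'}D_{i'}=0$. Hence $\operatorname{Tr}[\sigma_xD_iD_{i'}]=\operatorname{Tr}[\sigma_xD_{i'}D_i]=0$.

Let $Z$ be the outcome of measuring $O$ in the state $\sigma_x$. We have shown that $\operatorname{Var}Z\le4n\log^2(nd)$. Also $Z\le0$ and $\mathbb E\,2^Z\ge\eta/4$, so $\Pr\big(Z\ge\log(\eta/8)\big)\ge\eta/8$. Chebyshev's inequality now gives

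$$\operatorname{Tr}[\sigma_x\log\tilde T_{g(x)}]=\mathbb EZ\ge\log\frac\eta8-\sqrt{\frac{8\operatorname{Var}Z}{\eta}}\ge-c\sqrt n\log n, \tag{16}$$

with $c$ depending only on $d$ and $\eta$.

**Bounding the entropy.** Let $P_j=\Pr(g(W)=j)$. Let $\rho_j$ be the state of $\mathsf B$ given $g(W)=j$, and let $\rho=\sum_jP_j\rho_j$. Measuring in an eigenbasis of $\tilde T_j$, and applying data processing and the Donsker–Varadhan inequality, yields

$$D(\rho_j\|\rho)\ge\operatorname{Tr}[\rho_j\log\tilde T_j]-\log\operatorname{Tr}[\rho\tilde T_j].$$

By (16) and linearity, the first term on the right is at least $-c\sqrt n\log n$. The numbers $\operatorname{Tr}[\rho\tilde T_j]$ form a probability distribution, so $-\sum_jP_j\log\operatorname{Tr}[\rho\tilde T_j]\ge H(g(W))$. Averaging over $j$, we obtain

$$I(g(W);\mathsf B)=\sum_jP_jD(\rho_j\|\rho)\ge H(g(W))-c\sqrt n\log n ,$$

which proves the lemma. ∎
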